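# The Covering Number of Sums of Indicators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor polynomial in $1/\epsilon$, the size of the smallest $\epsilon$-cover in total variation distance of the Poisson Binomial distributions on $n$ variables. For $n\ge\frac12\log_2(1/\epsilon)$ it is
$$n\cdot(1/\epsilon)^{\frac14\log_2(1/\epsilon)+\frac14\log_2\log_2(1/\epsilon)\pm O(1)}.$$
The exponent was previously known only up to a constant factor. We also give matching bounds for all smaller $n$, and compute a proper cover of this size in time with the same leading exponent.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent indicators with expectations $p_1,\dots,p_n$. The law of their sum is a *Poisson Binomial distribution of order $n$*, and the $p_i$ are its *parameters*. Write $\mathcal S_n$ for the set of these distributions.

Daskalakis and Papadimitriou [DP15] showed that $\mathcal S_n$ has an $\epsilon$-cover in total variation distance of size $n^2+n(1/\epsilon)^{O(\log^2(1/\epsilon))}$. Diakonikolas, Kane and Stewart [DKS16a] showed that the minimum size is $n(1/\epsilon)^{\Theta(\log(1/\epsilon))}$ when $n=\Omega(\log(1/\epsilon))$. This leaves a quasi-polynomial gap between the upper and lower bounds. We reduce the gap to a polynomial one.

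Throughout, $\log$ is to base $2$, and we put
$$L=\log\frac1\epsilon,\qquad d=d(n,\epsilon)=\min\{n,\lceil L/2\rceil\},\qquad \Phi(n,\epsilon)=n\left(\frac{\sqrt d}{2^d\,\epsilon}\right)^{d}.$$

**Theorem 1 (Main Theorem).** *Let $n\ge1$ and $0<\epsilon\le1/4$. There is a set $\mathcal S_{n,\epsilon}\subset\mathcal S_n$ with the following properties:*

1. *every member of $\mathcal S_n$ is within total variation distance $\epsilon$ of a member of $\mathcal S_{n,\epsilon}$;*
2. *$|\mathcal S_{n,\epsilon}|\le 2^{O(d)}\,\Phi(n,\epsilon)$;*
3. *a deterministic algorithm lists $\mathcal S_{n,\epsilon}$ in time $O(n\log 2n)\cdot(1/\epsilon)^{\frac14\log(1/\epsilon)+O(\log\log(1/\epsilon))}$.*

*Moreover, every $\epsilon$-cover of $\mathcal S_n$, proper or not, has at least $44^{-d}\,\Phi(n,\epsilon)$ elements. In particular, for $n\ge\frac12\log(1/\epsilon)$ the minimum size of an $\epsilon$-cover is*
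$$n\cdot(1/\epsilon)^{\frac14\log(1/\epsilon)+\frac14\log\log(1/\epsilon)\pm O(1)}.\tag{1}$$

Covers of $\mathcal S_n$ serve as search spaces in distribution learning [DDS12] and in computing approximate equilibria of anonymous games (see [DP15]). Theorem 1 gives the size of the smallest such space. It also determines, up to a constant factor, the accuracy that a search space of a given size can achieve. Indeed, by (1), for large $B$ and $n\ge\sqrt B$, the best accuracy attainable with $n2^B$ distributions is $\Theta(B^{1/4}4^{-\sqrt B})$.

The proof rests on two further results, Theorems 2 and 3, which we state and outline next. Section 1.4 describes earlier work, and Section 2 collects definitions and known tools. Theorems 1, 2 and 3 are proved in Sections 3, 4 and 5, and three auxiliary lemmas in Section 6.

### 1.1 Proof Outline and Additional Results

The set $\mathcal S_k$ is $k$-dimensional, with volume about $k^{-k/2}2^{-k^2}$. A total variation ball of radius $\epsilon$ has volume about $(\epsilon/k)^k$. The ratio $(\sqrt k/\epsilon)^k2^{-k^2}$ is largest near $k=L/2$, and this gives the lower bound. The factor $n$ comes from translations.

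For the upper bound we must show that using more than $L/2$ indicators gains essentially nothing. We first prove that, after a coarse partition, Poisson Binomial distributions of any order span no more $k$-dimensional volume than those of order $k$, up to a factor $2^{O(k)}$. Regard distributions as vectors in $\ell_2$, and let $\operatorname{vol}(v_1,\dots,v_k)$ be the volume of the parallelepiped with edges $v_1,\dots,v_k$.

**Theorem 2.** *For all integers $n,M\ge1$, the members of $\mathcal S_n$ with variance at most $M$ can be partitioned into $n2^{O(M)}$ classes so that:*

1. *within a class, the means differ by $O(M)$;*
2. *if $1\le k\le M$ and $D_0,\dots,D_k$ lie in the same class, then*
$$\operatorname{vol}(D_1-D_0,\dots,D_k-D_0)\le2^{-k^2+O(k)}.$$

We then turn these volume bounds into a short, easily computed description of a distribution, which we call its *signature*.

**Theorem 3.** *For all $n\ge1$ and $0<\epsilon\le1/4$ there is a map $\operatorname{sig}_{n,\epsilon}$ on $\mathcal S_n$ such that:*

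1. *distributions with the same signature are within total variation distance $\epsilon$;*
2. *the map takes at most $2^{O(d)}\Phi(n,\epsilon)$ values;*
3. *for rational $\epsilon$ and rational parameters, it is computable in time polynomial in $n$ and their bit lengths.*

Choosing one distribution per signature already gives parts 1 and 2 of Theorem 1. For part 3 we use signatures to prune a dynamic program.

**Remark 1.** Every member of the cover in [DP15] has one of two special forms, called sparse and Binomial. Our size bound can be met with these forms too. Take the $\epsilon/2$-cover of [DP15], keep one member for each value of $\operatorname{sig}_{n,\epsilon/2}$, and apply Lemma 1(b) below.

**Remark 2.** Our implied constants are absolute but large. We do not determine the $O(1)$ term in (1), and our running time exceeds the minimum cover size in the coefficient of $\log\log(1/\epsilon)$.

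### 1.2 Outline of Proof of Theorem 2

Call the $1000M$ parameters nearest to $1/2$ *central*, and the others *extreme*. The extreme parameters may be very numerous, but they lie within a small distance $t$ of $0$ or $1$.

**Stage 1:** We partition the distributions according to the size, on a thin ellipse, of the polynomial whose roots are the central parameters. We also record a few power sums of the extreme parameters. Each class then has a reference distribution $Q$, and the generating function of every member has the exact form
$$Q(z)+\int \frac{(1-z)\,Q(z)}{1-y+yz}\,a(y)\,d\Lambda(y),\qquad |a|\le1 .$$
The measure $\Lambda$ has bounded mass. It is supported on the central parameters of $Q$ and on two annuli of radius $O(t)$ around $0$ and $1$.

**Stage 2:** The volume spanned by $k$ of these integrands has a Vandermonde determinant as a factor. For points of $[0,1]$ this factor supplies the bound $2^{-k^2}$. Points on the annuli can cost an extra $e^{O(tk^2)}$, which would spoil the leading constant. However, unless $t$ is negligible, $Q$ has many unused parameters at distance $\Omega(t)$ from $0$ and $1$. We show that they shrink the volume by enough to cancel this cost.

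### 1.3 Outline of Proof of Theorem 3

If the variance is $O(d)$, almost all the mass lies on $O(d)$ integers, and the signature lists these masses after rounding. Theorem 2 and John's ellipsoid theorem bound the number of lists that occur.

If the variance exceeds a large multiple of $d$, about $d/10$ rounded cumulants determine the distribution to within $\epsilon$. Here a direct count suffices.

### 1.4 Related Work

The closest earlier results are Theorems 1.4 and 1.5 of [DKS16a]. They give the bounds quoted above, with unspecified constants, and a construction in time polynomial in the size of the cover. To our knowledge they were the best available. They extend to sums of bounded integer variables, and [DDKT16, DKS16c] treat multinomial sums.

Several of our steps come from this line of work. The reduction to sparse and Binomial distributions, and the grouping of distributions by power sums of their parameters, are from [DP15]. Rounding the Taylor coefficients of the logarithm of the Fourier transform is from [DKS16a], and Section 5.2 adapts that argument. Both papers build covers by dynamic programming. Treating the parameters near $1/2$ separately appears in [DKS16a, DKS16b].

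The lower bound of [DKS16a] inverts the map from parameters to distributions locally. We integrate its Jacobian instead. Such volumes of sets of real-rooted polynomials are classical; see DiPippo and Howe [DH98].

Bounding covering numbers through volumes in every dimension goes back to Vitushkin and Yomdin [YC04], and our Lemma 6 uses a standard determinant estimate of Dvoretzky–Rogers type [DR50]. The nodes in Lemma 3 come from the Hermite–Biehler argument applied to an imaginary shift, as in de Bruijn [dB50]. The main new ingredient is Theorem 2.

## 2 Preliminaries

*Distances and covers:* We write $D[j]$ for the mass of $D$ at $j$, and $d_{\rm TV}(D,D')=\frac12\sum_j|D[j]-D'[j]|$. This distance is subadditive under convolution. An $\epsilon$-*cover* of $\mathcal S_n$ is a set of distributions that comes within distance $\epsilon$ of every member of $\mathcal S_n$. It is *proper* if it is a subset of $\mathcal S_n$. Algorithms represent a distribution by its distinct parameters and their multiplicities.

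*Generating functions:* For complex $y$ let $\ell_y(z)=1-y+yz$. We identify a distribution $D$ having parameters $p_i$ with
$$D(z)=\sum_jD[j]z^j=\prod_i\ell_{p_i}(z).$$
By Parseval's identity this is an isometry from $\ell_2$ into $L^2$ of the unit circle with normalized arc length. For $p\in[0,1]$ and $|z|=1$,
$$|\ell_p(z)|^2=1-p(1-p)|1-z|^2.\tag{2}$$

*Volumes:* In a real or complex Hilbert space,
$$\operatorname{vol}(v_1,\dots,v_k)=\|v_1\wedge\dots\wedge v_k\|=\det(\langle v_i,v_j\rangle)^{1/2}.$$
This is at most $\prod_i\|v_i\|$ (Hadamard's inequality), and it does not increase under orthogonal projection. Recombining the vectors by a $k\times k$ matrix multiplies it by the modulus of the determinant. We write $\Delta(y)=\prod_{i<j}(y_j-y_i)$.

The next two lemmas are proved in Section 6.

**Lemma 1.** *Fix a constant $c\ge1$, on which the implied constants may depend, and let $d=d(n,\epsilon)$.*

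*(a) If $0\le k\le\min\{n,cd\}$, then $(c\sqrt d/\epsilon)^k2^{-k^2}\le2^{O(d)}\Phi(n,\epsilon)/n$.*

*(b) If $1\le n'\le n$ and $\epsilon/c\le\epsilon'\le\epsilon$, then $d(n',\epsilon')=O(d)$ and $\Phi(n',\epsilon')/n'\le2^{O(d)}\Phi(n,\epsilon)/n$.*

**Lemma 2.** *Let $y\in\mathbb C^k$.*

*(a) The coefficient matrix of the $k$ polynomials $\prod_{j\ne i}\ell_{y_j}(z)$, in the basis $1,z,\dots,z^{k-1}$, has determinant $\pm\Delta(y)$.*

*(b) If $y\in[0,1]^k$, then $|\Delta(y)|\le(4\sqrt k)^k2^{-k^2}$.*

### 2.1 Known Approximation and Convexity Results

The first three results are needed only for the running time.

**Theorem 4 ([DP15, Theorem 2]).** *For every integer $k\ge1$, each member of $\mathcal S_n$ is within distance $41/k$ of a member of $\mathcal S_n$ that either has at most $k^3$ parameters outside $\{0,1\}$, or is a Binomial distribution $\mathrm{Bin}(\nu,q)$ with $\nu\le n$ and variance at least $k^2-k-1$.*

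**Theorem 5 ([DKS16b, Theorem 2]).** *Each member of $\mathcal S_n$ is within distance $\epsilon$ of a member of $\mathcal S_n$ with $O(\log(1/\epsilon))$ distinct parameters.*

**Theorem 6 ([Röl07, BL06]; combine Theorem 6 and Lemma 5 of [DP15]).** *Two Poisson Binomial distributions with means $\mu,\mu'$ and variances $\sigma^2\ge\sigma'^2\ge1$ are at distance*
$$O\left(\frac{1+|\mu-\mu'|}{\sigma'}+\frac{\sigma^2-\sigma'^2}{\sigma'^2}\right).$$

The size bound uses two classical facts about convexity.

**Theorem 7 (Bronshtein [Bro76]; see [VW96, Corollary 2.7.10]).** *For $A\ge1$, the convex functions on $[0,\pi]$ whose absolute value and Lipschitz constant are at most $A$ can be partitioned into $2^{O(\sqrt A)}$ sets of diameter at most $1/2$ in the supremum norm.*

**Theorem 8 (John [Joh48]).** *Let $E\subset\mathbb R^M$ be compact, symmetric about the origin and spanning, and let $\mathbb B$ be the Euclidean unit ball. There are an invertible linear map $T$ with $E\subseteq T\mathbb B$, finitely many unit vectors $u_i\in T^{-1}E$, and weights $c_i>0$, such that $\sum_ic_iu_iu_i^{\top}$ is the identity.*

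## 3 Proof of Theorem 1

### 3.1 Constructing the Cover

By Lemma 1(b) we may round $\epsilon$ down to a power of two. Let $k=c/\epsilon$, where $c$ is a sufficiently large constant power of two. Then $41/k\le\epsilon/2$, so it suffices to cover each of the two families in Theorem 4 to within $\epsilon/2$.

**Binomial distributions.** Consider $\mathrm{Bin}(\nu,q)$ with $\nu\le n$ and variance $\sigma^2\ge k^2-k-1$. Let $S$ be the power of two with $S\le\sigma<2S$. Then $k/2\le S\le\sqrt n$. Put $a=\nu q$ and $b=\nu(1-q)$, so that $1/\sigma^2=1/a+1/b$ and $a,b\ge S^2$.

Round $a$ down to a multiple $a'$ of $2S/k$. Round $\min\{b,kS^2\}$ down to a multiple $b'$ of $S^2/k$. Both step sizes are integers dividing $S^2$. Hence $a',b'$ are integers, both at least $S^2$, with $a'+b'\le n$. Also, each of $1/a'-1/a$ and $1/b'-1/b$ lies in $[0,1/(kS^2)]$.

The distribution $\mathrm{Bin}(a'+b',a'/(a'+b'))\in\mathcal S_n$ therefore has mean $a'$ and variance between $\sigma^2/(1+8/k)$ and $\sigma^2$. By Theorem 6 it is within $O(1/k)\le\epsilon/2$ of $\mathrm{Bin}(\nu,q)$.

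For each $S$ there are at most $nk/(2S)$ choices of $a'$ and $k^2$ choices of $b'$. Summing over $S$ gives at most $2k^3n$ distributions, which we list in time $O(n\log 2n)\operatorname{poly}(k)$. This list is needed only when $n\ge k^2/4$. In that case $d=\lceil L/2\rceil$, so its length is $n2^{O(d)}\le2^{O(d)}\Phi(n,\epsilon)$.

**Sparse distributions.** Let $n_0=\min\{n,k^3\}$, and note that $n_0\le2^{O(d)}$. A distribution with at most $k^3$ parameters outside $\{0,1\}$ is a member of $\mathcal S_{n_0}$ translated by an integer in $[0,n-n_0]$. We construct a proper $\epsilon/2$-cover of $\mathcal S_{n_0}$ and output all these translates of it.

Apply Theorem 5 with accuracy $\epsilon/8$, and round the parameters to the grid of multiples of $\epsilon/(8n_0)$. This shows that each member of $\mathcal S_{n_0}$ is within $\epsilon/4$ of a convolution
$$\mathrm{Bin}(\nu_1,q_1)*\dots*\mathrm{Bin}(\nu_T,q_T),\qquad \nu_i\ge0,\quad\sum_i\nu_i=n_0,\tag{3}$$
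where $T=O(L)$ is fixed and the $q_i$ are on the grid.

Put $\eta=\epsilon/(8T)$. We build lists $\mathcal C_{i,\nu}\subset\mathcal S_\nu\subseteq\mathcal S_{n_0}$ for $0\le i\le T$ and $0\le\nu\le n_0$. The list $\mathcal C_{0,0}$ holds the point mass at $0$, and the other lists $\mathcal C_{0,\nu}$ are empty. To obtain $\mathcal C_{i,\nu}$:

1. Form all $D*\mathrm{Bin}(\nu',q)$ with $0\le\nu'\le\nu$, $D\in\mathcal C_{i-1,\nu-\nu'}$ and $q$ on the grid.
2. Keep one of them for each value of $\operatorname{sig}_{n_0,\eta}$.

By induction, the convolution of the first $i$ factors in (3) is within $i\eta$ of a member of $\mathcal C_{i,\nu_1+\dots+\nu_i}$. Finally, keep one member of $\mathcal C_{T,n_0}$ for each value of $\operatorname{sig}_{n_0,\epsilon/8}$. The total error is at most $\epsilon/4+\epsilon/8+\epsilon/8=\epsilon/2$.

By Theorem 3 and Lemma 1(b), the number of distributions output is at most
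$$n\,2^{O(d)}\Phi(n_0,\epsilon/8)\le n_0\,2^{O(d)}\Phi(n,\epsilon)\le2^{O(d)}\Phi(n,\epsilon).$$

For the running time, note that $\log(1/\eta)=L+O(\log L)$, and that $j\log(1/\eta)-j^2\le\frac14\log^2(1/\eta)$ for every $j$. By Theorem 3, each intermediate list therefore has length at most $2^{L^2/4+O(L\log L)}$. There are $\operatorname{poly}(1/\epsilon)$ lists, each entry has $\operatorname{poly}(1/\epsilon)$ extensions, and each signature takes time $\operatorname{poly}(1/\epsilon)$. Duplicates are removed by sorting. Writing out the translates costs a further factor $O(n\log2n)$. This proves parts 1–3.

### 3.2 The Lower Bound

Map $0<p_1<\dots<p_d<1$ to $(D[1],\dots,D[d])$, where $D(z)=\prod_i\ell_{p_i}(z)$. The map is injective, because a polynomial determines its roots. We have
$$\partial D(z)/\partial p_i=(z-1)\prod_{j\ne i}\ell_{p_j}(z).$$
The linear map taking a polynomial $q$ of degree less than $d$ to the coefficients of $z,\dots,z^d$ in $(z-1)q$ is triangular with unit diagonal. By Lemma 2(a), the Jacobian is thus $\pm\Delta(p)$, and the image has volume $V=\frac1{d!}\int_{[0,1]^d}|\Delta|$.

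Let $P_j$ be the monic Legendre polynomials on $[0,1]$. Expanding $\Delta(p)=\det(P_{j-1}(p_i))$ and using orthogonality gives
$$\frac1{d!}\int_{[0,1]^d}\Delta^2=\prod_{j=0}^{d-1}\int_0^1P_j^2=\prod_{j=0}^{d-1}\frac1{(2j+1)\binom{2j}j^2}\ge\prod_{j=0}^{d-1}16^{-j}=4^{d-d^2}.$$
Dividing by the bound on $|\Delta|$ in Lemma 2(b) yields $V\ge d^{-d/2}2^{-d^2}$.

In these coordinates, a total variation ball of radius $\epsilon$ with any center lies in an $\ell_1$ ball of radius $2\epsilon$. The latter has volume $(4\epsilon)^d/d!\le(4e\epsilon/d)^d$. Covering $\mathcal S_d$ therefore takes at least $(4e)^{-d}\Phi(n,\epsilon)/n$ balls.

The set $\mathcal S_n$ contains $\lfloor(n+1)/(d+1)\rfloor\ge n4^{-d}$ translates of $\mathcal S_d$ with pairwise disjoint supports. No ball of radius $\epsilon$ meets two of them. Since $16e<44$, the lower bound follows.

Finally, if $n\ge L/2$, then $d=\lceil L/2\rceil$ and
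$$\log(\Phi(n,\epsilon)/n)=dL-d^2+\tfrac d2\log d=\tfrac14L^2+\tfrac14L\log L\pm O(L).$$
This gives (1). ∎

## 4 Proof of Theorem 2

### 4.1 Details of Stage 1

The following lemma handles the central parameters. It requires no separation between them.

**Lemma 3.** *Let $I\subseteq[0,1]$ be a closed interval of positive length, and let $m\ge1$. The monic polynomials of degree $m$ with all roots in $I$ can be partitioned into $2^{O(m)}$ groups with the following property. Each group has distinct nodes $x_1,\dots,x_m\in I$ and weights $\omega_j>0$ with $\sum_j\omega_j\le2$, such that every $f$ in the group satisfies*
$$\frac{f(w)}{R(w)}=1+\sum_{j=1}^m\frac{\lambda_j}{w-x_j},\qquad R(w)=\prod_{j=1}^m(w-x_j),$$
*for some $\lambda_j$ with $|\lambda_j|\le\omega_j$.*

**Proof.** We prove the statement for the interval $[-1,1]$, with $\sum_j\omega_j\le4$. An affine map onto $I$ then multiplies the residues by $|I|/2\le1/2$.

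*The groups.* Let $h=1/m$, and for $0\le\theta\le\pi$ put
$$\gamma(\theta)=\cos(\theta-\mathrm ih)=\cosh h\cos\theta+\mathrm i\sinh h\sin\theta.$$
For real $\alpha$, direct expansion gives
$$|\gamma(\theta)-\cos\alpha|^2=(\cosh h-\cos(\theta+\alpha))(\cosh h-\cos(\theta-\alpha)).$$
The right side increases with $h\ge0$. So if $f$ has roots $\cos\alpha_1,\dots,\cos\alpha_m$, then
$$|f(\cos\theta)|\le|f(\gamma(\theta))|.\tag{4}$$
Also, with $\kappa(s)=\ln(\cosh h-\cos s)$,
$$u_f(\theta):=\ln|f(\gamma(\theta))|=\tfrac12\sum_i\big(\kappa(\theta+\alpha_i)+\kappa(\theta-\alpha_i)\big).$$

The derivative $\kappa'(s)=\sin s/(\cosh h-\cos s)$ has two critical points per period, where $\cos s=1/\cosh h$. Its values there are $\pm1/\sinh h$. Hence $\int_0^{2\pi}|\kappa''|=4/\sinh h\le4m$, and so $\int_0^\pi|u_f''|\le4m^2$. Moreover, $u_f'(0)=0$, and $|u_f(0)|=O(m^2)$ because $h^2/2\le\cosh h-\cos s\le3$.

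Integrating the positive and negative parts of $u_f''$ twice writes $u_f$ as a difference of two convex functions with values and slopes $O(m^2)$. Apply Theorem 7 to both. This gives $2^{O(m)}$ groups such that $\|u_f-u_{f_0}\|_\infty\le1$ whenever $f$ and $f_0$ are in the same group.

*The nodes.* Fix $f_0$ in a group. Let $T_r$ and $U_r$ be the Chebyshev polynomials of the first and second kind, and write $f_0=\sum_{r=0}^m a_rT_r$. Then
$$f_0(\gamma(\theta))=A(\cos\theta)+\mathrm i\sin\theta\,B(\cos\theta),$$
where
$$A=\sum_{r=0}^ma_r\cosh(rh)T_r,\qquad B=\sum_{r=1}^ma_r\sinh(rh)U_{r-1}.$$
These real polynomials have degrees $m$ and $m-1$, and leading coefficients $\cosh1$ and $\sinh1$.

As $\theta$ runs from $0$ to $\pi$, the argument of each $\gamma(\theta)-\cos\alpha$ moves continuously from $0$ to $\pi$. So there are $0<\theta_1<\dots<\theta_m<\pi$ at which the argument of $f_0(\gamma(\theta_j))$ equals $(j-\frac12)\pi$. The points $x_j=\cos\theta_j$ are distinct and decreasing, and they are roots of $A$. Both $B(x_j)$ and $R'(x_j)$ have sign $(-1)^{j-1}$.

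Put $\omega_j=e\,B(x_j)/R'(x_j)>0$. By Lagrange interpolation, $\sum_jB(x_j)/R'(x_j)$ is the leading coefficient of $B$. Thus $\sum_j\omega_j=e\sinh1<4$. For $f$ in the group, (4) gives
$$|f(x_j)|\le|f(\gamma(\theta_j))|\le e\,|f_0(\gamma(\theta_j))|\le e\,|B(x_j)|.$$
The residue $\lambda_j=f(x_j)/R'(x_j)$ therefore satisfies $|\lambda_j|\le\omega_j$. ∎

**The classes.** Set $m=1000M$. Let $D\in\mathcal S_n$ have variance at most $M$. Append zero parameters, if necessary, so that there are at least $m$ parameters. Put $\tau_i=\min\{p_i,1-p_i\}$, and fix an ordering with $\tau_1\ge\tau_2\ge\cdots$. Since $\tau_i\le2p_i(1-p_i)$, we have $\sum_i\tau_i\le2M$, and so $\tau_m\le2M/m$.

Let $t$ be the smallest positive multiple of $1/m$ that is at least $\tau_m$. Then
$$1/m\le t\le1/500.$$
The central parameters $p_1,\dots,p_m$ lie in $I=[t-1/m,\,1-t+1/m]$. The remaining indices split into a set $J_0$ with $p_i\le t$ and a set $J_1$ with $p_i\ge1-t$. Define
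$$b=|J_1|,\qquad f(w)=\prod_{i\le m}(w-p_i),\qquad s_r=\sum_{i\in J_0}(\tau_i/t)^r,\qquad s_r'=\sum_{i\in J_1}(\tau_i/t)^r.$$
For $r\ge1$, both $s_r$ and $s'_r$ lie in $[0,2M/t]\subseteq[0,m^2]$.

Let $r_0=\lceil2\log m\rceil$. Two distributions belong to the same class if they have

- the same $t$ and $b$;
- polynomials $f$ in the same group of Lemma 3 for $I$; and
- the same $\lfloor s_r\rfloor$ and $\lfloor s_r'\rfloor$ for $1\le r\le r_0$.

The number of classes is at most $2M(n+1)2^{O(m)}(m^2+1)^{2r_0}=n2^{O(M)}$. The mean of $D$ is within $m+2M$ of $b$, which proves part 1 of Theorem 2.

**Representing a class.** Substitute $w=1/(1-z)$, which sends the unit circle to the line $\operatorname{Re}w=1/2$. Then
$$\ell_y(z)=1-\frac yw=z\left(1-\frac{1-y}{1-w}\right).\tag{5}$$
Hence $D(z)=z^bw^{-m}f(w)H(w)$, where
$$H(w)=\prod_{i\in J_0}\left(1-\frac{\tau_i}w\right)\prod_{i\in J_1}\left(1-\frac{\tau_i}{1-w}\right).$$

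Fix a class, with nodes $x_j$, weights $\omega_j$ and polynomial $R$ from Lemma 3. Let $H_0$ be the function $H$ of one fixed member, and set
$$Q(z)=z^bw^{-m}R(w)H_0(w).$$
Thus $Q$ is the Poisson Binomial distribution obtained from that member by replacing its central parameters with the nodes.

Let $\mathcal A$ be the union of the annuli $2t\le|y|\le3t$ and $2t\le|1-y|\le3t$, and let $Y=\{x_1,\dots,x_m\}\cup\mathcal A$. For $y\in Y$ define
$$v_y(z)=\frac{Q(z)}{w-y}=\frac{(1-z)Q(z)}{\ell_y(z)}.$$
If $y$ is a node, $v_y$ is a polynomial. If $y\in\mathcal A$, then (5) gives
$$|\ell_y(z)|\ge1-6t\ge e^{-7t}\qquad(|z|=1).\tag{6}$$
So the functions $v_y$ are uniformly bounded on the unit circle.

**Lemma 4.** *There is a positive measure $\Lambda$ on $Y$, depending only on the class and of mass at most $15e^4$, such that each $D$ in the class satisfies $D-Q=\int a(y)v_y\,d\Lambda(y)$ for some measurable complex function $a$ with $|a|\le1$.*

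**Proof.** On the region $\Omega=\{|w|\ge2t,\ |1-w|\ge2t\}$ we have
$$H(w)=\exp\Big(-\sum_{r\ge1}\frac1r\Big[s_r\Big(\frac tw\Big)^r+s_r'\Big(\frac t{1-w}\Big)^r\Big]\Big).$$
There the exponents for $H$ and $H_0$ differ by at most $2\big(\sum_{r\le r_0}2^{-r}+m^22^{-r_0}\big)\le4$. So the rational function $G=H/H_0$ satisfies $|G|\le e^4$ on $\Omega$, and $G(\infty)=1$. We have $D(z)=Q(z)F(w)$, where $F=Gf/R$.

Take $\rho\in[2t,3t]$ such that the circles $|y|=\rho$ and $|1-y|=\rho$ avoid the nodes. Let $\Gamma_\rho$ be their union, oriented counterclockwise. Apply the residue theorem to $y\mapsto F(y)/(w-y)$ outside these circles. If $\operatorname{Re}w=1/2$ and $w$ is not a node, we obtain
$$F(w)-1=\sum_{j:\ \rho<x_j<1-\rho}\frac{\lambda_jG(x_j)}{w-x_j}+\frac1{2\pi\mathrm i}\oint_{\Gamma_\rho}\frac{F(y)}{w-y}\,dy.$$

Now average over $\rho\in[2t,3t]$. On $\mathcal A$ we have $|F(y)|\le e^4(1+\sum_j\omega_j/|y-x_j|)$. Hence $F(w)-1=\int\frac{a(y)}{w-y}\,d\Lambda(y)$ with $|a|\le1$, where
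$$\Lambda=e^4\sum_j\omega_j\delta_{x_j}+\frac{e^4}{2\pi t}\Big(1+\sum_j\frac{\omega_j}{|y-x_j|}\Big)\cdot(\text{area measure on }\mathcal A).$$
The area of $\mathcal A$ is $10\pi t^2$. For any $x$, the integral of $1/|y-x|$ over a disc of radius $3t$ is at most $6\pi t$. So $\Lambda$ has mass at most $e^4(2+5t+12)\le15e^4$. Multiplying by $Q(z)$ proves the lemma. ∎

### 4.2 Details of Stage 2

**Lemma 5.** *For $1\le k\le M$ and $y_1,\dots,y_k\in Y$,*
$$\operatorname{vol}(v_{y_1},\dots,v_{y_k})\le(12\sqrt k)^k2^{-k^2}.$$

**Proof.** We may assume that the $y_i$ are distinct. Put $g=(1-z)Q/\prod_i\ell_{y_i}$, so that $v_{y_i}=g\prod_{j\ne i}\ell_{y_j}$. For any $\beta$, the change of basis from the powers $z^r$ to the powers $(z-\beta)^r$ has determinant $1$. Lemma 2(a) and Hadamard's inequality give
$$\operatorname{vol}(v_{y_1},\dots,v_{y_k})\le|\Delta(y)|\prod_{r=0}^{k-1}\|(z-\beta)^rg\|_\infty,\tag{7}$$
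where the norms are taken on the unit circle.

*The Vandermonde factor.* Define random real points $y_i'$ independently, as follows:

- if $|y_i|\le3t$, let $y_i'$ be uniform in $[-30t,-3t]$;
- if $|1-y_i|\le3t$, let $y_i'$ be uniform in $[1+3t,1+30t]$;
- otherwise $y_i\in(3t,1-3t)$, and we let $y'_i=y_i$.

If $y_i$ and $y_j$ lie in the same one of the two discs, then
$$\mathbb E\ln|y_i'-y_j'|=\ln(27t)-\tfrac32\ge\ln(6t)\ge\ln|y_i-y_j|.$$
For every other pair, $|y_i'-y_j'|\ge|y_i-y_j|$ always. So some outcome has $|\Delta(y')|\ge|\Delta(y)|$. The points $y_i'$ lie in an interval of length $1+60t$, and rescaling Lemma 2(b) gives
$$|\Delta(y)|\le e^{30tk^2}(4\sqrt k)^k2^{-k^2}.\tag{8}$$

*The remaining factors.* Let $J$ index the nodes that are not among the $y_i$. Then $|J|\ge m-k\ge999k$. Each $y_i$ that is a node cancels a factor of $Q$, and each other $y_i$ satisfies (6). By (2), all factors of $Q$ have modulus at most $1$. Therefore
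$$|g(z)|\le2e^{7tk}\prod_{j\in J}|\ell_{x_j}(z)|\qquad(|z|=1).\tag{9}$$

*Case $t=1/m$.* Take $\beta=0$. By (7)–(9), the volume is at most $2^ke^{37k^2/m}(4\sqrt k)^k2^{-k^2}$. This suffices, since $k/m\le1/1000$.

*Case $t\ge2/m$.* Now every node lies in $[t/2,1-t/2]$, so $x_j(1-x_j)\ge t/3$. Write $\xi=|1-z|^2$. By (2),
$$\prod_{j\in J}|\ell_{x_j}(z)|^2\le e^{-333\,tk\xi}.$$
Take $\beta=74t$. Then $(1-\beta)^2\ge1/2$, so for $r<k$,
$$|z-\beta|^{2r}=\big((1-\beta)^2+\beta\xi\big)^r\le(1-\beta)^{2r}e^{148\,tk\xi}.$$
Together with (9), these bounds give $\|(z-\beta)^rg\|_\infty\le2e^{7tk-74tr}$. By (7) and (8), the volume is at most
$$2^ke^{37tk^2-37tk(k-1)}(4\sqrt k)^k2^{-k^2}=(8e^{37t}\sqrt k)^k2^{-k^2}.$$
This suffices, since $t\le1/500$. ∎

We can now prove part 2 of Theorem 2. Let $D_0,\dots,D_k$ lie in one class. By Lemma 4, $D_i-D_0=\int a_i(y)v_y\,d\Lambda(y)$ with $|a_i|\le2$. Multilinearity and antisymmetry give
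$$\bigwedge_{i=1}^k(D_i-D_0)=\frac1{k!}\int_{Y^k}\det\big(a_i(y_j)\big)\;v_{y_1}\wedge\dots\wedge v_{y_k}\;d\Lambda^{\otimes k}(y).$$
The determinant has modulus at most $(2\sqrt k)^k$, by Hadamard's inequality. Using Lemma 5 and $k^k/k!\le e^k$, we conclude that
$$\operatorname{vol}(D_1-D_0,\dots,D_k-D_0)\le\frac{(15e^4)^k(24k)^k}{k!}\,2^{-k^2}\le(360e^5)^k\,2^{-k^2}.\qquad∎$$

## 5 Proof of Theorem 3

Fix an absolute integer constant $K$ with $24/\sqrt K\le2^{-100}$. Let $D\in\mathcal S_n$ have mean $\mu$ and variance $\sigma^2$. Its signature records which of the two cases below applies, followed by the data specified for that case.

### 5.1 The Case $\sigma^2\le Kd$

The following lemma, proved in Section 6, converts volume bounds into counts.

**Lemma 6.** *Let $A\subset\mathbb R^M$ be bounded and nonempty. Put $V_0=1$ and $V_k=\sup\operatorname{vol}(a_1-a_0,\dots,a_k-a_0)$, where the supremum is over $a_0,\dots,a_k\in A$. The number of cubes of a grid of side $\delta$ that meet $A$ is at most*
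$$14^M\max_{0\le k\le M}V_k\,(\delta\sqrt M)^{-k}.$$

Let $M=2Kd+1$, and let $W$ be the window of $M$ consecutive integers centered at $\lfloor\mu\rfloor$. The signature consists of $W$ and the integers $\lfloor MD[j]/\epsilon\rfloor$ for $j\in W$. It is computable in polynomial time by expanding $D(z)$.

*Accuracy.* If $d=n$, the window contains the support of $D$. Otherwise $\epsilon\ge4^{-d}$, and Bernstein's inequality bounds the mass outside $W$ by
$$2\exp\Big(-\frac{(Kd)^2}{2(\sigma^2+Kd/3)}\Big)\le2e^{-3Kd/8}\le\epsilon/2.$$
Two distributions with the same signature are therefore at distance at most $\frac12(M\cdot\epsilon/M+\epsilon/2+\epsilon/2)=\epsilon$.

*Counting.* Theorem 2 gives $n2^{O(d)}$ classes, each involving $O(d)$ windows. Fix a class and a window $W$. Let $A\subset\mathbb R^M$ consist of the restrictions to $W$ of the members of the class.

Restriction is an orthogonal projection, so $V_k\le2^{-k^2+O(k)}$ for $k\le M$. Also $V_k=0$ for $k>n$, because $\mathcal S_n$ lies in an affine space of dimension $n$. Apply Lemma 6 with $\delta=\epsilon/M$, and then Lemma 1(a). The total number of signatures in this case is at most
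$$n2^{O(d)}\max_{0\le k\le\min\{n,M\}}(\sqrt M/\epsilon)^k2^{-k^2}\le2^{O(d)}\Phi(n,\epsilon).$$

### 5.2 The Case $\sigma^2>Kd$

Since $\sigma^2\le n/4$, this case requires $d<n$. Thus $4^{-d}\le\epsilon<4^{1-d}$ and $\Phi(n,\epsilon)\ge n2^{d^2-2d}$. It is therefore enough to use $n2^{d^2+O(d)}$ signatures.

Let $S$ be the power of two with $S\le\sigma<2S$. For complex $s$ with $|s|\le1$, the inequality $|e^u-1-u|\le|u|^2$, valid for $|u|\le1$, gives
$$|\mathbb Ee^{s(X_i-p_i)}-1|\le p_i(1-p_i)\le1/4.$$
The sum of the principal logarithms of these expectations is then analytic and bounded by $2\sigma^2$ on the unit disc. By Cauchy's estimate,
$$D(e^s)=\exp\Big(\sum_{r\ge1}c_rs^r\Big)\quad(|s|<1),\qquad c_1=\mu,\qquad|c_r|\le8S^2\quad(r\ge2).\tag{10}$$

Set
$$\delta=2^{-9d},\qquad\theta_0=6\lceil\sqrt d\,\rceil/S,\qquad r_1=2+\lceil d/10\rceil.$$
The signature consists of $S$ and the integers $\lfloor2r_1c_r\theta_0^r/\delta\rfloor$ for $1\le r\le r_1$. The number $r!\,c_r$ is the $r$th cumulant of $D$. So the signature is computable in polynomial time by the usual recursion from moments to cumulants.

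Since $\theta_0\le12\sqrt d/S\le24/\sqrt K\le2^{-100}$, we have
$$|c_r|\theta_0^r\le1152\,d\cdot2^{-100(r-2)}\quad(r\ge2),\qquad\text{and hence}\quad\sum_{r>r_1}|c_r|\theta_0^r\le\delta/4.\tag{11}$$

*Counting.* Fix $S$. By (11), each entry with $r\ge2$ takes $O(d^2/\delta)=O(2^{10d})$ values. There are at most $d/10+2$ such entries, giving $2^{d^2+O(d)}$ possibilities. The entry $r=1$ takes at most $2^{O(d)}n/S$ values, since $0\le\mu\le n$ and $S\le n$. Summing over the powers of two $S\ge1$ gives $n2^{d^2+O(d)}$ signatures.

*Accuracy.* Let $D$ and $D'$ have the same signature. For $|\theta|\le\theta_0$, their exponents in (10) at $s=\mathrm i\theta$ differ by at most $\delta/2+2\cdot\delta/4=\delta$. Both exponents have nonpositive real part, so
$$|D(e^{\mathrm i\theta})-D'(e^{\mathrm i\theta})|\le\delta.\tag{12}$$
By (2), for $|\theta|\le\pi$ we have
$$|D(e^{\mathrm i\theta})|\le e^{-\sigma^2(1-\cos\theta)}\le e^{-S^2\theta^2/5},$$
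and the last bound also holds for $D'$. For $|\theta|\ge\theta_0$ it is at most $e^{-36d/5}\le\delta/2$. So (12) holds on the whole circle, and Parseval's identity gives
$$\|D-D'\|_2^2\le\frac1{2\pi}\int_{\mathbb R}2\delta\,e^{-S^2\theta^2/5}\,d\theta\le\frac{2\delta}S.$$

At most $18S/\sqrt\epsilon$ integers lie within $4S/\sqrt\epsilon$ of one of the two means. By Chebyshev's inequality, each distribution has mass at most $\epsilon/4$ outside this set. The Cauchy–Schwarz inequality now yields
$$d_{\rm TV}(D,D')\le\epsilon/4+3\delta^{1/2}\epsilon^{-1/4}\le\epsilon/4+3\epsilon^2\le\epsilon,$$
where we used $\delta\le\epsilon^{9/2}$ and $\epsilon\le1/4$. ∎

## 6 Deferred Proofs

**Proof of Lemma 1.** (a) The factor $c^k$ is $2^{O(d)}$. Put $a=L+\frac12\log d$ and $\psi(x)=ax-x^2$, so that $\Phi(n,\epsilon)=n2^{\psi(d)}$. We must show that $\psi(k)\le\psi(d)+O(d)$.

If $n\le L/2$, then $k\le n=d\le a/2$, and $\psi$ is increasing on $[0,a/2]$. Otherwise $d=\lceil L/2\rceil$, and
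$$\psi(k)-\psi(d)\le(a/2-d)^2\le(1+\tfrac14\log d)^2=O(d).$$

(b) The number $d'=d(n',\epsilon')$ is at most $\min\{n,d+\lceil\log c\rceil\}$. Apply (a) with $k=d'$ and a larger constant. ∎

**Proof of Lemma 2.** (a) We may use the basis $(z-1)^r$, $0\le r<k$, without changing the determinant. Let $e_r$ be the $r$th elementary symmetric polynomial. Since $\ell_y=1+y(z-1)$, the entry in row $i$ and column $r$ is
$$e_r\big((y_j)_{j\ne i}\big)=\sum_{s=0}^r(-y_i)^se_{r-s}(y).$$
Column operations reduce this to $(-y_i)^r$, which gives a Vandermonde matrix.

(b) The monic Chebyshev polynomial $q_r$ of degree $r$ for $[0,1]$ is bounded there by $2\cdot4^{-r}$. Apply Hadamard's inequality to the columns of $\Delta(y)=\det(q_r(y_i))$. This gives
$$|\Delta(y)|\le\prod_{r=0}^{k-1}\big(2\sqrt k\,4^{-r}\big)=(4\sqrt k)^k2^{-k^2}.\qquad∎$$

**Proof of Lemma 6.** Put $\rho=\delta\sqrt M$ and fix $a_0\in A$. Let $E$ be the closure of $(A-a_0)\cup(a_0-A)\cup\rho\mathbb B$. The determinant of any $M$ vectors of $E$ has modulus at most $V^*=\max_kV_k\rho^{M-k}$.

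Take $T$, $u_i$ and $c_i$ from Theorem 8. Taking traces shows that $\sum_ic_i=M$. By the Cauchy–Binet formula,
$$1=\sum_{|J|=M}\det\big((u_i)_{i\in J}\big)^2\prod_{i\in J}c_i\le\frac{M^M}{M!}\Big(\frac{V^*}{\det T}\Big)^2.$$
Hence $|\det T|\le e^{M/2}V^*$.

Each cube has diameter $\rho$, so the cubes that meet $A$ lie in $a_0+T\mathbb B+\rho\mathbb B\subseteq a_0+2T\mathbb B$. The ball $\mathbb B$ has volume at most $(2\pi e/M)^{M/2}$. The number of these cubes is therefore at most
$$\frac{2^Me^{M/2}V^*(2\pi e/M)^{M/2}}{\delta^M}=(2e\sqrt{2\pi})^M\frac{V^*}{\rho^M}\le14^M\max_kV_k\rho^{-k}.\qquad∎$$

## References

[BL06] A. D. Barbour and T. Lindvall. Translated Poisson approximation for Markov chains. *J. Theoret. Probab.* 19, 2006.

[Bro76] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.* 17, 1976.

[dB50] N. G. de Bruijn. The roots of trigonometric integrals. *Duke Math. J.* 17, 1950.

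[DDKT16] C. Daskalakis, A. De, G. Kamath and C. Tzamos. A size-free CLT for Poisson multinomials and its applications. *STOC*, 2016. arXiv:1511.03641.

[DDS12] C. Daskalakis, I. Diakonikolas and R. A. Servedio. Learning Poisson binomial distributions. *STOC*, 2012. arXiv:1107.2702.

[DH98] S. A. DiPippo and E. W. Howe. Real polynomials with all roots on the unit circle and abelian varieties over finite fields. *J. Number Theory* 73, 1998.

[DKS16a] I. Diakonikolas, D. M. Kane and A. Stewart. Optimal learning via the Fourier transform for sums of independent integer random variables. *COLT*, 2016. Theorem numbers refer to arXiv:1505.00662.

[DKS16b] I. Diakonikolas, D. M. Kane and A. Stewart. Properly learning Poisson binomial distributions in almost polynomial time. *COLT*, 2016. Theorem numbers refer to arXiv:1511.04066.

[DKS16c] I. Diakonikolas, D. M. Kane and A. Stewart. The Fourier transform of Poisson multinomial distributions and its algorithmic applications. *STOC*, 2016. arXiv:1511.03592.

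[DP15] C. Daskalakis and C. Papadimitriou. Sparse covers for sums of indicators. *Probab. Theory Related Fields* 162, 2015. arXiv:1306.1265.

[DR50] A. Dvoretzky and C. A. Rogers. Absolute and unconditional convergence in normed linear spaces. *Proc. Natl. Acad. Sci. USA* 36, 1950.

[Joh48] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*. Interscience, 1948.

[Röl07] A. Röllin. Translated Poisson approximation using exchangeable pair couplings. *Ann. Appl. Probab.* 17, 2007.

[VW96] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[YC04] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834. Springer, 2004.
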